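\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\arccosh}{arccosh}

\title{Recycled Stochastic Lanczos Quadrature for the Trace of the Inverse:\\ Beyond the Monte Carlo Rate and the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
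\maketitle

\begin{abstract}
The trace of the inverse of a positive definite matrix is needed in Bayesian inference and scientific computing, often with only matrix-vector products available. Projected Stochastic Lanczos Quadrature, due to Fifen, Karambal and Hennig, estimates it at the Monte Carlo rate, and its guarantee charges every probe for the full condition number. Estimators such as Hutch++ need fewer probes but keep this charge. We show that both costs fall if the products computed for each probe are projected out before the next probe is drawn. For a matrix $B$ of order $n$, additive error $\varepsilon$ then needs $O(1+\log\det(I+\varepsilon^{-2}B^{-2}))$ probes, and outlying eigenvalues anywhere in the spectrum are paid for once over all probes. In particular, relative error $\eta$ costs $O(\sqrt{\|B\|_2\tr(B^{-1})/\eta}\,\log n)$ products in expectation, with no knowledge of the spectrum. Around every spectrum in a regular class, which includes the Weyl laws in dimensions one to three, we prove that no adaptive algorithm can save more than a factor $O(\log n)$.
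\end{abstract}

\noindent\textbf{Keywords:} Stochastic trace estimation, Lanczos algorithm, Krylov recycling, Potential theory, Matrix-vector complexity.

\section{Introduction}

If a Gaussian distribution has precision matrix $A$, its total variance is $\tr(A^{-1})$. For large models $A$ can only be multiplied by vectors, and a truncated Lanczos run resolves only part of this variance. \citet{fifen} model the rest by a covariance on the orthogonal complement of the Krylov subspace. Its magnitude is obtained from $t=\tr(B^{-1})$, where $B$ is the compression of $A$ to that complement.

They estimate $t$ by Projected Stochastic Lanczos Quadrature (P-SLQ), which averages $N$ independent Gauss quadrature rules of depth $l$. Their main theorem bounds the bias by $O(\rho^{-2l})$, where $\rho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$ and $\kappa$ is the condition number of $B$. It bounds the variance by essentially $2\|B^{-1}\|_F^2/N$. Up to logarithms, relative error $\eta$ therefore costs $\sqrt\kappa/\eta^2$ products. Hutch++ \citep{hutchpp} lowers this to $\sqrt\kappa/\eta$.

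Both bounds multiply a number of probes by a fixed cost per probe. Yet a converged Lanczos run contains information about the eigenvalues that cause the variance and about those that slow the iteration. We keep this information through a small change to P-SLQ. After each probe, we remove the computed products from the working subspace and add the trace of the inverse tridiagonal matrix to a running sum. The trace splits exactly under this step, so the next probe faces a smaller problem of the same kind. We call the method Recycled P-SLQ.

\paragraph{Contributions.} Let $\mu_1\ge\dots\ge\mu_n>0$ be the eigenvalues of $B$.
\begin{enumerate}
\item \textbf{Fewer probes.} For additive error $\varepsilon$, the variance bound of P-SLQ asks for about $\tr(\varepsilon^{-2}B^{-2})$ probes. We replace this trace by $\log\det(I+\varepsilon^{-2}B^{-2})$. The mean-square error is then $O(t^2/N^2)$, and almost sure convergence becomes finite termination (Theorem~\ref{thm:main}).

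\item \textbf{Shorter runs.} We bound the total depth of all runs through the Green function of a union of intervals. Eigenvalues above, below or between the intervals enter only through an additive term that does not depend on $N$. As a consequence, relative error $\eta$ costs
\[
\min_{0\le k<n}\Bigl[\,k+O(\log 2n)\,\min\Bigl\{\sqrt{\frac{\mu_{k+1}t}{\eta}},\ \frac1\eta\sqrt{\frac{\mu_{k+1}}{\mu_n}}\Bigr\}\Bigr]
\]
products in expectation (Corollary~\ref{cor:cost}). With a budget of $M$ products, the mean-square error bound thus decays as $M^{-4}$, against $M^{-1}$ for P-SLQ and $M^{-2}$ for Hutch++.

\item \textbf{Optimality at individual spectra.} For regular spectra we prove a lower bound that matches up to $O(\log n)$, even for algorithms that know every eigenvalue within a factor $16$ (Theorem~\ref{thm:lower}, Corollary~\ref{cor:opt}). For eigenvalues $1,2,\dots,n$, the growth law of a two-dimensional Laplacian, the complexity is $\sqrt{n/\varepsilon}$ up to this logarithm. Deflated estimators with standard solves give $\sqrt n/\varepsilon$.
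\end{enumerate}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} defines the recursion. Section~\ref{sec:shrink} studies its effect on the unresolved variance and on the Lanczos depth. Section~\ref{sec:main} proves the main theorem, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Three lines of research are close to this paper. For each we indicate what we borrow and what we add.

\subsection{Stochastic Trace Estimation}
P-SLQ builds on the analysis of \citet{ubaru}. Hutch++ and XTrace \citep{xtrace} subtract a randomized low-rank approximation and reach relative error $\eta$ with $O(1/\eta)$ applications of $B^{-1}$, each of which is a linear solve. Multilevel estimators balance probes of different depths \citep{hallman}, and \citet{rinelli} correct a global Lanczos approximation of an explicitly stored sparse matrix.

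The closest general method is the Krylov-aware estimator of \citet{chenhallman}, which deflates a whole block Krylov space. Its variance bound is expressed through the norm of the random remainder, and its depth is a prescribed parameter. In lattice QCD, small eigenvalues are deflated both to speed up solves \citep{eigcg} and to reduce variance \citep{gambhir}. The idea that deflation helps twice is therefore not ours. We supply a recursion for which both gains are provable for every matrix, without choosing a rank, a block size or a spectral threshold.

\subsection{Krylov Methods for Several Right-Hand Sides}
Reusing earlier Krylov spaces is classical \citep{saad,erhel}, and the splitting in Lemma~\ref{lem:split} underlies deflated conjugate gradients \citep{nicolaides}. For a single system, \citet{axelsson} quantify the cost of outliers, \citet{kaporin} uses determinants, and \citet{driscoll} and \citet{beckermann} use potential theory. For block conjugate gradients, \citet{oleary} shows that the effective condition number improves with the block size. \citet{chenhuber} remove large outliers at a cost with logarithmic factors in the dimension or the eigenvalue gaps.

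Proposition~\ref{prop:depth} is a potential-theoretic bound for a whole sequence of runs. It needs no separation between eigenvalues, covers interior outliers, and charges at most one product in total for each large outlier above a single interval.

\subsection{Matrix-Vector Lower Bounds}
\citet{braverman} observed that adaptive queries to a Wishart matrix leave an independent smaller Wishart matrix. \citet{chewi} used this for the trace of the inverse, and \citet{dem} prove lower bounds for that trace for indefinite matrices. These results concern the worst case for a given dimension or condition number. We use the same Wishart property, but place the hard instance inside a prescribed spectrum.

\section{Matrix-Free Trace Estimation via Lanczos}\label{sec:setup}

\subsection{Problem Statement}
Let $B\in\R^{n\times n}$ be symmetric positive definite and accessible through products $v\mapsto Bv$. We want to estimate $t=\tr(B^{-1})$. In the notation of \citet{fifen}, $B=T_{m,\perp}$ and $n=d-m$. One may equally take their Schur complement $S_\perp$, or $A$ itself. In each case a product with $B$ costs one product with $A$.

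Arithmetic is exact, logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm. For $\varepsilon>0$ define
\begin{equation}\label{eq:D}
\D(\varepsilon)=\log\det(I+\varepsilon^{-2}B^{-2})\le\min\Bigl\{\frac{\|B^{-1}\|_F^2}{\varepsilon^2},\ \frac t\varepsilon\Bigr\}.
\end{equation}
The inequality follows from $\log(1+x^2)\le\min\{x^2,x\}$ for $x\ge0$. Throughout, we fix a tolerance $0<\tau\le 1/(16\sqrt n)$.

\subsection{A Projected Lanczos Run}\label{sec:run}
Let $\W\subseteq\R^n$ be a subspace with orthogonal projector $P$. Write $H=PBP$, regarded as an operator on $\W$, and let $C$ be its inverse, extended by zero on $\W^\perp$.

Given $u\in\W$, the Lanczos algorithm builds orthonormal bases of the spaces $\K_j=\mathrm{span}\{u,Hu,\dots,H^{j-1}u\}$. Let $r_j$ be the conjugate gradient residual, that is, the element of $u+H\K_j$ orthogonal to $\K_j$. These residuals are mutually orthogonal, and $r_0=u$.

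We stop at the first $l\ge0$ with $\|r_l\|\le\tau$. With $Q$ the Lanczos basis of $\K_l$, put
\begin{equation}\label{eq:run}
\Theta=Q^\top HQ,\qquad r_l=u-HQ\Theta^{-1}Q^\top u,\qquad \W'=\W\cap\range(HQ)^\perp .
\end{equation}
If $l=0$, terms containing $Q$ or $\Theta$ are zero. The run uses $l$ products and $\dim\W'=\dim\W-l$. We write $H'$ and $C'$ for the operators associated with $\W'$.

\subsection{The Recycling Recursion}
Start from $\W_0=\R^n$ and $s_0=0$, and let $P_i,H_i,C_i$ be associated with $\W_i$. Given a probe $\xi_i\in\R^n$, perform the run above on $\W_{i-1}$ from $u_i=P_{i-1}\xi_i$. Call its outputs $l_i$, $Q_i$, $\Theta_i$ and $\W_i$, and set
\begin{equation}\label{eq:rec}
S_i=s_{i-1}+\|u_i\|^2e_1^\top\Theta_i^{-1}e_1,\qquad s_i=s_{i-1}+\tr(\Theta_i^{-1}).
\end{equation}
Unless stated otherwise, the probes are independent $\mathcal N(0,I_n)$ vectors. We write $\E_i$ for expectation given the first $i$ of them.

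\section{Computational Uncertainty on a Shrinking Complement}\label{sec:shrink}

\subsection{Exact Splitting of the Inverse}
Projecting out $Q$ leaves the boundary coupling studied by \citet{fifen}. Projecting out $HQ$ leaves none.

\begin{lemma}[Exact splitting]\label{lem:split}
Every run satisfies $C=Q\Theta^{-1}Q^\top+C'$ and $u^\top C'u\le\tau^2\|C'\|$. Hence $0\preceq C_i\preceq C_{i-1}$, $t=s_i+\tr C_i$, and
\begin{equation}\label{eq:err}
S_i-t=Y_i-\beta_i,\qquad Y_i=\xi_i^\top C_{i-1}\xi_i-\tr C_{i-1},\qquad 0\le\beta_i\le\tau^2\|C_i\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $Z$ be an orthonormal basis of $\W'$. Then $V=[Q\ Z]$ satisfies $V^\top HV=\mathrm{diag}(\Theta,Z^\top BZ)$, so $V$ is a basis of $\W$. The identity $C=V(V^\top HV)^{-1}V^\top$ gives the splitting. Since $u-r_l\perp\W'$, we have $u^\top C'u=r_l^\top C'r_l\le\tau^2\|C'\|$. Taking traces and quadratic forms in the splitting gives the remaining claims, with $\beta_i=u_i^\top C_iu_i$.
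\end{proof}

\subsection{Decay of the Unresolved Variance}
We first show that a run with a small residual is likely to have reached the bottom of the spectrum.

\begin{lemma}[Smallest Ritz value]\label{lem:ritz}
Let $\W\ne\{0\}$, let $u$ be standard Gaussian on $\W$, and let $\lambda=\lambda_{\min}(H)$. With probability at least $2/5$, we have $l\ge1$ and $\lambda_{\min}(\Theta)<7\lambda$.
\end{lemma}

\begin{proof}
Let $g$ be the component of $u$ along a unit eigenvector for $\lambda$. The event $\{g^2>1/8,\ \|u\|^2\le4n\}$ has probability at least $1-0.29-0.25>2/5$. We work on this event. Then $\|u\|>\tau$, so $l\ge1$.

For $\operatorname{Re}z\le0$, let $r(z)=u-(H-z)Q(\Theta-z)^{-1}Q^\top u$. By the Lanczos relation, $r(z)$ is a fixed vector times $e_l^\top(\Theta-z)^{-1}e_1$. Cramer's rule then gives $r(z)=r_l/\det(I-z\Theta^{-1})$, and this determinant has modulus at least one. Since $Q^\top r(z)=0$,
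\[
\Delta(z):=u^\top(H-z)^{-1}u-u^\top Q(\Theta-z)^{-1}Q^\top u=r(z)^\top(H-z)^{-1}r(z),
\]
so $|\Delta(z)|\le\tau^2/\lambda$. Cauchy's estimate on the disc $|z+\lambda|\le\lambda$ yields, for every integer $k\ge1$,
\[
u^\top(H+\lambda)^{-k}u-u^\top Q(\Theta+\lambda)^{-k}Q^\top u\le\tau^2\lambda^{-k}.
\]
Suppose $\lambda_{\min}(\Theta)\ge7\lambda$. Multiplying by $(2\lambda)^k$ gives $g^2\le2^k\tau^2+4^{-k}\|u\|^2$. For $8\sqrt n\le2^k<16\sqrt n$, each term on the right is at most $1/16$. This contradicts $g^2>1/8$.
\end{proof}

\begin{proposition}[Contraction of the log-determinant]\label{prop:pot}
Fix $\varepsilon>0$ and put
\[
\Phi_i=\log\det(I+\varepsilon^{-2}C_i^2),\qquad Z_i=e^{85\Phi_i}\,\mathbf 1\{\|C_i\|>\varepsilon\}.
\]
Then $\E Z_N\le e^{-N/4}Z_0$. In particular, $\Pr(\|C_N\|>\varepsilon)\le e^{85\D(\varepsilon)-N/4}$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:split} and monotonicity of eigenvalues, $\Phi_i$ and $\|C_i\|$ are nonincreasing. Consider a run that starts with $\|C\|>\varepsilon$ and for which the conclusion of Lemma~\ref{lem:ritz} holds. Let $\theta=\lambda_{\min}(\Theta)$, let $v\in\K_l$ be its unit Ritz vector, and put $w=H^{1/2}v/\sqrt\theta$. Then $\|w\|=1$ and $w^\top Cw=1/\theta\ge\|C\|/7$. Moreover,
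\[
C'\preceq C-vv^\top/\theta=C^{1/2}(I-ww^\top)C^{1/2}=:\widetilde C .
\]
The matrix determinant lemma gives
\[
\frac{\det(I-\ii\widetilde C/\varepsilon)}{\det(I-\ii C/\varepsilon)}=w^\top(I-\ii C/\varepsilon)^{-1}w .
\]
Taking moduli, the run changes $\Phi$ by at most $2\log\bigl(w^\top(I+\varepsilon^{-2}C^2)^{-1/2}w\bigr)$.

By convexity, $(1+y)^{-1/2}\le1-0.29y$ on $[0,1]$. Since $\varepsilon<\|C\|$ and $w^\top C^2w\ge\|C\|^2/49$,
\[
w^\top(I+\varepsilon^{-2}C^2)^{-1/2}w\le1-0.29\,\frac{w^\top C^2w}{\|C\|^2}\le1-\frac1{170}.
\]
So $\Phi$ drops by at least $1/85$. It follows that $\E_{i-1}Z_i\le(\frac35+\frac25e^{-1})Z_{i-1}\le e^{-1/4}Z_{i-1}$. The last claim uses $\Phi_0=\D(\varepsilon)$ and $Z_N\ge\mathbf 1\{\|C_N\|>\varepsilon\}$.
\end{proof}

\subsection{Total Lanczos Depth}
The depth is controlled by the polynomials $\det(I-zC_i)$. A run of any length can multiply their modulus only by a bounded factor, while every step lowers their degree by one. We prove the first fact and then compare the two.

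\begin{lemma}[Determinant ratio]\label{lem:det}
Suppose $l\ge1$, and let $z=xe^{\ii\phi}$ with $x>0$ and $0<\phi<\pi/2$. Then
\[
\Bigl|\frac{\det(I-zC')}{\det(I-zC)}\Bigr|\le\frac{\sqrt2\,n\|u\|}{\tau\sin\phi}.
\]
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_l$ be the Lanczos vectors of $H$ started from $Hu$, so that $y_1,\dots,y_j$ span $H\K_j$. Complete them by an orthonormal basis of $\W'$. For $j<l$, the vector $Hy_j$ lies in $\mathrm{span}\{y_1,\dots,y_{j+1}\}$ and has a nonzero coefficient $\gamma_j$ on $y_{j+1}$. Deleting row $1$ and column $l$ of $H-z$ therefore leaves a block triangular matrix, and Cramer's rule gives
\[
y_1^\top(H-z)^{-1}y_l=(-1)^{l-1}\gamma_1\cdots\gamma_{l-1}\frac{\det(H'-z)}{\det(H-z)}.
\]
Divide by the value at $z=0$ and use that $y_1$ is a multiple of $Hu$:
\begin{equation}\label{eq:ratio}
\frac{\det(I-zC')}{\det(I-zC)}=\frac{u^\top H(H-z)^{-1}y_l}{u^\top y_l}.
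\end{equation}
The numerator has modulus at most $\|u\|/\sin\phi$, because $|\lambda-z|\ge\lambda\sin\phi$ for all $\lambda>0$.

For the denominator, let $d_j=\mathrm{dist}(u,H\K_j)$, so that $(u^\top y_l)^2=d_{l-1}^2-d_l^2$. If $r_j\ne0$, then $u+H\K_j$ is the affine hull of the orthogonal vectors $r_0,\dots,r_j$, and hence $d_j^{-2}=\sum_{k\le j}\|r_k\|^{-2}$. If $r_l=0$, then $d_l=0$. The stopping rule thus gives $\zeta:=d_{l-1}^{-2}\le l\tau^{-2}$ and $d_l^2\le1/(\zeta+\tau^{-2})$. Therefore
\[
(u^\top y_l)^2\ge\frac{\tau^{-2}}{\zeta(\zeta+\tau^{-2})}\ge\frac{\tau^2}{l(l+1)}\ge\frac{\tau^2}{2n^2}.\qedhere
\]
\end{proof}

Call $F\subset(0,\infty)$ \emph{admissible} if it is a nonempty finite union of intervals $[x_1,x_2]$ with $x_2\ge2x_1$. We use the following standard facts \citep{ransford}. The equilibrium measure $\nu_F$ is a probability measure on $F$, and the Green function
\[
G_F(w)=\int\log|w-s|\,d\nu_F(s)-\log\mathrm{cap}(F)
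\]
is continuous, nonnegative and subharmonic on $\mathbb C$. It vanishes on $F$, is harmonic off $F$, and decreases when $F$ is enlarged. For one interval,
\begin{equation}\label{eq:green}
G_{[x_1,x_2]}(w)=\arccosh\frac{|w-x_1|+|w-x_2|}{x_2-x_1}.
\end{equation}
The definition also gives
\begin{equation}\label{eq:avg}
\int\log|1-w/s|\,d\nu_F(s)=G_F(w)-G_F(0).
\end{equation}

\begin{proposition}[Outliers are paid for once]\label{prop:depth}
For every admissible $F$ and arbitrary probes $\xi_1,\dots,\xi_K$,
\[
G_F(0)\sum_{i=1}^Kl_i\le1+\sum_{j=1}^nG_F(1/\mu_j)+\sum_{i=1}^K\log\frac{12n^3\max\{1,\|\xi_i\|\}}{\tau}.
\]
\end{proposition}

\begin{proof}
Put $\phi=1/(8n^2)$ and $I_i=\int\log|\det(I-e^{\ii\phi}C_i/s)|\,d\nu_F(s)$. Since $\sqrt2/\sin\phi\le12n^2$, Lemma~\ref{lem:det} bounds $I_i-I_{i-1}$ by the $i$th term of the last sum. This also holds when $l_i=0$.

Apply \eqref{eq:avg} to each nonzero eigenvalue of $C_i$ and use $G_F\ge0$:
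\[
I_K\ge-G_F(0)\dim\W_K,\qquad I_0=\sum_jG_F(e^{\ii\phi}/\mu_j)-nG_F(0).
\]
As $n-\dim\W_K=\sum_il_i$, it remains to show that $v(w):=G_F(e^{\ii\phi}w)-G_F(w)\le1/n$ for all $w$.

The function $v$ is continuous, subharmonic off $F$, and tends to zero at infinity. By the maximum principle it suffices to consider $w\in F$, a device usually credited to B{\l}ocki. Let $w\in[x_1,x_2]\subseteq F$ with $x_2\ge2x_1$. Then $|e^{\ii\phi}w-w|\le2\phi(x_2-x_1)$, and \eqref{eq:green} gives $v(w)\le\arccosh(1+4\phi)\le\sqrt{8\phi}=1/n$.
\end{proof}

\section{Recycled Projected Stochastic Lanczos Quadrature}\label{sec:main}

The estimator uses $2N$ probes and averages over the second half. Its value and its number of products are
\[
\hat t=\frac1N\sum_{i=N+1}^{2N}S_i,\qquad M=\sum_{i=1}^{2N}l_i .
\]

\subsection{Consistency and Convergence}

\begin{theorem}[Recycled P-SLQ]\label{thm:main}
Let $B$ be symmetric positive definite, $N\ge1$ and $0<\tau\le1/(16\sqrt n)$. Put $L_\tau=\log(30n^4/\tau)$.
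\begin{enumerate}[label=\textup{(\roman*)}]
\item \textbf{Bias:} $0\le t-\E\hat t\le\tau^2/\mu_n$.
\item \textbf{Mean-square error:} For every $\varepsilon>0$ such that $N\ge340\,\D(\varepsilon)$,
\[
\bigl(\E(\hat t-t)^2\bigr)^{1/2}\le\varepsilon/7 .
\]
For every $N$, the left side is at most $\min\{49t/N,\ \sqrt{2/N}\,\|B^{-1}\|_F+\tau^2/\mu_n\}$.
\item \textbf{Cost:} Always $M\le n$. For every admissible $F$,
\begin{equation}\label{eq:cost}
\E M\le\frac{2NL_\tau+\sum_{j}G_F(1/\mu_j)}{G_F(0)}.
\end{equation}
\item \textbf{Finite termination:} Almost surely, $\hat t=t$ for all sufficiently large $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:err}, $\hat t-t=\bar Y-\bar\beta$, where bars denote averages over $N<i\le2N$, and $0\le\bar\beta\le\tau^2\|C_N\|$.

\medskip\noindent\textbf{Step 1: Bias.} The probe $\xi_i$ is independent of $C_{i-1}$, so $\E_{i-1}Y_i=0$. Together with $\|C_N\|\le1/\mu_n$, this gives (i).

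\medskip\noindent\textbf{Step 2: Mean-square error.} The $Y_i$ are martingale differences with conditional variances $2\|C_{i-1}\|_F^2$. Hence
\begin{equation}\label{eq:mse}
\bigl(\E(\hat t-t)^2\bigr)^{1/2}\le\Bigl(\frac2N\E\|C_N\|_F^2\Bigr)^{1/2}+\tau^2\bigl(\E\|C_N\|^2\bigr)^{1/2}.
\end{equation}
Since $C_N\preceq B^{-1}$, this proves the last bound in (ii).

If $\|C_N\|\le\varepsilon$, the inequality $y\log2\le\log(1+y)$ on $[0,1]$ gives
\begin{equation}\label{eq:frob}
\|C_N\|_F^2\le\varepsilon^2\D(\varepsilon)/\log2 .
\end{equation}
Otherwise $\|C_N\|_F^2\le\varepsilon^2e^{\Phi_N}\le\varepsilon^2Z_N$. For $N\ge340\,\D(\varepsilon)$, Proposition~\ref{prop:pot} gives
\[
\E Z_N\le\mathbf 1\{\|C_0\|>\varepsilon\}\le\min\{1,\D(\varepsilon)/\log2\}.
\]
Thus $\E\|C_N\|_F^2\le2\varepsilon^2\D(\varepsilon)/\log2$ and $\E\|C_N\|^2\le2\varepsilon^2$. The right side of \eqref{eq:mse} is then at most
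\[
\varepsilon\Bigl(\sqrt{\frac4{340\log2}}+\frac{\sqrt2}{256}\Bigr)<\frac\varepsilon7 .
\]
By \eqref{eq:D} we may take $\varepsilon=340t/N$, which gives the bound $49t/N$.

\medskip\noindent\textbf{Step 3: Cost.} We have $M=n-\dim\W_{2N}\le n$. Jensen's inequality gives $\E\log\max\{1,\|\xi_i\|\}\le\frac12\log(2n)$. Take expectations in Proposition~\ref{prop:depth} with $K=2N$. The additive $1$ is absorbed because $12\sqrt{2e}<30$.

\medskip\noindent\textbf{Step 4: Termination.} While $\W_{i-1}\ne\{0\}$, the conditional probability that $\|u_i\|>\tau$ exceeds $0.9$, and in that case the dimension drops. So almost surely $\W_N=\{0\}$ for some $N$. From then on, $S_i=s_N=t$.
\end{proof}

\begin{remark}
The set $F$ appears only in the analysis, so the method attains the best choice automatically. If $\kappa\ge2$, the choice $F=[1/\mu_1,1/\mu_n]$ gives $G_F(0)=\log\rho$ and makes the sum vanish. The bias then decays as $\rho^{-2\bar l}$ in the mean depth $\bar l=\E M/(2N)$. This is the rate of \citet{fifen}, with a larger polynomial prefactor in $n$. The gains come from other choices of $F$.
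\end{remark}

\begin{corollary}[Sample complexity]\label{cor:tail}
Let $\varepsilon>0$, $0<\delta<1$ and $\ell=\log(4/\delta)$. If $N\ge340\bigl(\D(\varepsilon/\sqrt\ell)+\ell\bigr)$, then $\Pr(|\hat t-t|\le\varepsilon)\ge1-\delta$.
\end{corollary}

\begin{proof}
Write $D=\D(\varepsilon/\sqrt\ell)$. By Proposition~\ref{prop:pot}, $\|C_N\|\le\varepsilon/\sqrt\ell$ except with probability at most $\delta/4$. Condition on the first $N$ probes and assume this bound. Then $\bar\beta\le\varepsilon/2$, and \eqref{eq:frob} gives $\|C_i\|_F^2\le\frac32\varepsilon^2D/\ell$ for all $i\ge N$.

Since $-\frac12\log(1-2x)-x\le2x^2$ for $|x|\le1/4$, we have $\E_{i-1}e^{\pm\theta Y_i}\le\exp(3\theta^2\varepsilon^2D/\ell)$ for $i>N$ and $0\le\theta\varepsilon\le1/4$. Choose $\theta\varepsilon=\ell/(16(D+\ell))$. Chernoff's bound gives
\[
\Pr(|\bar Y|>\varepsilon/2)\le2\exp\bigl(-N\theta\varepsilon(\tfrac12-\tfrac3{16})\bigr)\le2e^{-\ell}=\delta/2.\qedhere
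\]
\end{proof}

\subsection{Matrix-Vector Complexity}

\begin{corollary}[Explicit cost]\label{cor:cost}
For all $a>0$ and $b\ge2a$,
\begin{equation}\label{eq:interval}
\E M\le\#\{j:\mu_j>b\}+\sqrt{\frac ba}\Bigl(NL_\tau+\frac12\sum_{\mu_j<a}\log\frac{8a}{\mu_j}\Bigr),
\end{equation}
and the last sum is at most $3\D(1/a)$.

In particular, let $0<\eta\le1$, $N=\lceil49/\eta\rceil$ and $\tau=1/(16\sqrt n)$. Then the root-mean-square error is at most $\eta t$, and for every $0\le k<n$,
\begin{equation}\label{eq:relative}
\E M\le k+O(\log2n)\,\min\Bigl\{\sqrt{\frac{\mu_{k+1}t}{\eta}},\ \frac1\eta\sqrt{\frac{\mu_{k+1}}{\mu_n}}\Bigr\},
\end{equation}
with an absolute implied constant.
\end{corollary}

\begin{proof}
Take $F=[1/b,1/a]$. By \eqref{eq:green}, $G_F(0)=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\ge2\sqrt{a/b}$, and $G_F\le G_F(0)$ on $[0,1/b]$. For $w>1/a$, comparison with $[1/(2a),1/a]$ gives
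\[
G_F(w)\le\arccosh(4aw-3)\le\log(8aw)\le3\log(1+a^2w^2).
\]
Substituting in \eqref{eq:cost} proves \eqref{eq:interval} and the bound on the sum.

The choice $a=\mu_n$, $b=2\mu_{k+1}$ gives the second bound in \eqref{eq:relative}. For the first, put $a=1/(\eta t)$, so that $\D(1/a)\le1/\eta$. If $\mu_{k+1}\ge2a$, take $b=\mu_{k+1}$. Otherwise $\mu_{k+1}t<2/\eta$, and $M\le n\le k+\mu_{k+1}t\le k+\sqrt{2\mu_{k+1}t/\eta}$.
\end{proof}

\begin{remark}[Gaps and interior outliers]
Several intervals can do much better than one. Suppose $B\succeq I$ and all but $k$ eigenvalues lie in $E=[1,2]\cup[R,2R]$, where $R\ge4$. Let $F=\{1/x:x\in E\}$ and $q=\lceil\log_3(4R)\rceil$. The polynomial $(1-2x/3)(1-2x/(3R))^q$ has modulus at most $1/3$ on $E$. Averaging its log-modulus with \eqref{eq:avg} gives $G_F(0)\ge(\log3)/(q+1)$. Also $G_F\le G_{[1/2,1]}<2$ on $[0,1]$. Hence $\E M=O((NL_\tau+k)\log R)$, wherever the $k$ outliers lie.
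\end{remark}

Algorithm~\ref{alg} summarizes the method. To run it on the Krylov complement of \citet{fifen}, use products with $A$, draw the probes in $\R^d$, and initialize $P$ as their projector $P_m^\perp$.

\begin{algorithm}[ht]
\caption{Recycled P-SLQ}\label{alg}
\begin{algorithmic}[1]
\Require products with $B$, integer $N$, tolerance $\tau$
\State $P\gets I$, $s\gets0$ \Comment{$P$ is stored through the removed directions}
\For{$i=1,\dots,2N$}
\State draw $\xi\sim\mathcal N(0,I)$ and set $u\gets P\xi$
\State run Lanczos on $PBP$ from $u$ until $\|r_l\|\le\tau$, keeping $\Theta$ and $PBQ$
\State $S_i\gets s+\|u\|^2e_1^\top\Theta^{-1}e_1$, then $s\gets s+\tr(\Theta^{-1})$
\State $P\gets P-VV^\top$, where $V$ is an orthonormal basis of $\range(PBQ)$
\EndFor
\State \Return $\hat t=\frac1N\sum_{i=N+1}^{2N}S_i$
\end{algorithmic}
\end{algorithm}

\section{Optimality}\label{sec:lower}

We now compare the method with all randomized algorithms that choose their products adaptively. Fix a spectrum $\mu=(\mu_1\ge\dots\ge\mu_n)$ and an accuracy $\varepsilon$. Let $\mathcal B(\mu)$ be the set of symmetric matrices whose $i$th largest eigenvalue lies in $[\mu_i/16,\mu_i]$ for every $i$. Count the eigenvalues at each scale by
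\[
k_j=\#\{i:4^j\le\varepsilon\mu_i<4^{j+1}\}.
\]

\subsection{Two Properties of Wishart Matrices}
Let $W=XX^\top$, where $X\in\R^{q\times p}$ has independent standard Gaussian entries and $p\ge q+1$. For $x>0$ put $U(x)=\tr(I+W/x)^{-1}$.

\begin{lemma}[Resolvent trace]\label{lem:wish}
We have $\Var U(x)\le1$, and $f=\E U(x)$ satisfies
\[
f^2+(p-q-1+x)f\le qx\le f^2+(p-q+x)f+1 .
\]
\end{lemma}

\begin{proof}
On the convex set $\sigma_1>\dots>\sigma_q>0$, the singular values of $X$ have density proportional to $e^{-V}$ \citep{muirhead}, where
\[
V=\sum_i\bigl(\tfrac12\sigma_i^2-(p-q)\log\sigma_i\bigr)-\sum_{i<j}\bigl(\log(\sigma_i-\sigma_j)+\log(\sigma_i+\sigma_j)\bigr).
\]
Write $U=U(x)=\sum_ix/(\sigma_i^2+x)$. Using $x(\sigma_i^2+\sigma_j^2)\le(\sigma_i^2+x)(\sigma_j^2+x)$ in the last step,
\[
v^\top\nabla^2V\,v\ge\sum_i\frac{v_i^2}{\sigma_i^2}+\sum_{i<j}\frac{2(v_i^2+v_j^2)}{(\sigma_i+\sigma_j)^2}\ge\sum_{i,j}\frac{v_i^2}{\sigma_i^2+\sigma_j^2}\ge U\sum_i\frac{v_i^2}{\sigma_i^2+x}.
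\]
The inequality $\Var U\le\E[\nabla U^\top(\nabla^2V)^{-1}\nabla U]$ for strictly convex $V$ \citep{brascamp} now gives
\[
\Var U\le\E\Bigl[\frac1U\sum_i\frac x{\sigma_i^2+x}\cdot\frac{4x\sigma_i^2}{(\sigma_i^2+x)^2}\Bigr]\le1 .
\]

For the mean, put $R=(W+x)^{-1}$. Gaussian integration by parts in $\tr(RW)=\sum_{i,j}X_{ij}(RX)_{ij}$ yields
\[
\E\tr(RW)=\E\bigl[p\tr R-\tr R\,\tr(RW)-\tr(R^2W)\bigr].
\]
Since $x\tr R=U$ and $\tr(RW)=q-U$, this reads $qx=\E U^2+(p-q+x)f-\E[x\tr(R^2W)]$. Now use $f^2\le\E U^2\le f^2+1$ and $0\le x\tr(R^2W)\le U$.
\end{proof}

\begin{lemma}[Indistinguishability]\label{lem:kl}
Let $q\ge4$ and $s\ge1$. For any algorithm making at most $M\le q/2$ products with $W$, the laws of its transcript under $p=q+1$ and $p=q+1+s$ have total variation distance at most $s\sqrt{M/(2q)}$.
\end{lemma}

\begin{proof}
We follow the reduction of \citet{braverman}. For a unit vector $v$, the following three objects are independent \citep[Theorem 3.2.10]{muirhead}:
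\begin{itemize}
\item the scalar $v^\top Wv$, which is $\chi^2_p$;
\item the vector $(I-vv^\top)Wv/\sqrt{v^\top Wv}$, which is standard Gaussian on $v^\perp$;
\item the matrix $W-Wvv^\top W/(v^\top Wv)$, which is Wishart on $v^\perp$ with $p-1$ degrees of freedom.
\end{itemize}
The subtracted matrix is known from the response $Wv$, so later queries are equivalent to queries to the smaller Wishart matrix. By induction, the transcript is a fixed function of independent variables $\chi^2_p,\dots,\chi^2_{p-M+1}$ and of independent randomness whose law does not depend on $p$.

Let $\psi=\Gamma'/\Gamma$. For $y\ge q/4\ge1$ we have $\psi'(y)\le2/y$, so
\[
\mathrm{KL}(\chi^2_{2y}\,\|\,\chi^2_{2y+s})=\log\frac{\Gamma(y+s/2)}{\Gamma(y)}-\frac s2\psi(y)\le\frac{s^2}8\psi'(y)\le\frac{s^2}q .
\]
Sum over the $M$ variables and apply Pinsker's inequality.
\end{proof}

\subsection{A Lower Bound at a Prescribed Spectrum}

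\begin{theorem}[Local lower bound]\label{thm:lower}
Suppose $k_j\ge2^jr$ for $0\le j\le J$, where $r\ge1300$ and $J\ge2$. Consider an algorithm that, for every $B\in\mathcal B(\mu)$, estimates $\tr(B^{-1})$ within $\varepsilon$ with probability at least $2/3$, using at most $\bar M$ products in expectation. Then $\bar M\ge c\,2^Jr$ for an absolute constant $c>0$.
\end{theorem}

\begin{proof}
Rescale so that $\varepsilon=1$. Put $h=\lfloor r/4\rfloor\ge325$, $q=2^{J-2}h$ and $x=h^2/q\le h$. Since $q\le k_J$, we can delete $q$ of the $\mu_i$ lying in $[4^J,4^{J+1})$. Let $D$ be the diagonal matrix of the remaining ones, and set
\[
B=\mathrm{diag}(I_q+W/x,\ D),\qquad p\in\{q+1,\ q+323\}.
\]
Then $\tr(B^{-1})=U(x)+\tr(D^{-1})$, and a product with $B$ needs one product with $W$.

\medskip\noindent\textbf{Step 1: $B\in\mathcal B(\mu)$ with probability at least $0.99$.} We have $p\le2q$ and $\Pr(\|X\|>\sqrt q+\sqrt p+y)\le e^{-y^2/2}$ \citep{davidson}. Hence $\|W\|\le9q$ except with probability $e^{-q/6}$. In that case the new eigenvalues lie in $[1,4^J]$. They do not exceed the deleted ones, so the $i$th eigenvalue of $B$ is at most $\mu_i$.

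Lemma~\ref{lem:wish} gives $\E U(4^jx)\le2^jh$. By Chebyshev's inequality, $U(4^jx)\le2^{j+1}h$ for all $j\ge1$, except with probability at most $h^{-2}$. Then, for $1\le j\le J$, at most $2U(4^jx)\le2^jr\le k_j$ new eigenvalues lie below $4^j$.

Let $n_\mu(y)$ and $n_B(y)$ count the eigenvalues that are at most $y$. For $y<1$ they agree. For $4^{j-1}\le y<4^j$ with $1\le j\le J$, we have $n_B(y)\le n_\mu(y)+k_j\le n_\mu(16y)$. For $y\ge4^J$, we have $n_B(y)\le n_B(4y)=n_\mu(4y)$. So $n_B(y)\le n_\mu(16y)$ for all $y$, and the $i$th eigenvalue of $B$ is at least $\mu_i/16$.

\medskip\noindent\textbf{Step 2: The two traces are separated.} Let $f_0$ and $f_1$ be the means of $U(x)$ for $p=q+1$ and $p=q+323$. Lemma~\ref{lem:wish} gives $f_0,f_1\le h$ and $h^2\le3hf_1+1$, so $f_1\ge h/4$. It also gives
\[
f_1^2+(322+x)f_1\le h^2\le f_0^2+(1+x)f_0+1 .
\]
Rearranging,
\[
f_0-f_1\ge\frac{321f_1-1}{f_0+f_1+1+x}\ge\frac{321h/4-1}{4h}\ge20 .
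\]
In either case, $U(x)$ is within $8$ of its mean with probability at least $63/64$.

\medskip\noindent\textbf{Step 3: Testing.} Stop the algorithm after $M=\lfloor100\bar M\rfloor$ products, and compare its output with $\tr(D^{-1})+(f_0+f_1)/2$. Under either hypothesis, this identifies $p$ with probability at least $\frac23-0.01-0.01-\frac1{64}>0.63$. The two transcript laws therefore have total variation distance greater than $1/4$. Lemma~\ref{lem:kl} forces $M\ge q/(8\cdot322^2)$, and $q\ge2^Jr/17$.
\end{proof}

\subsection{Regular Spectra and Weyl Laws}
Call $\mu$ \emph{$K$-regular at accuracy $\varepsilon$}, where $K\ge1$, if there are $r$ and $J$ as in Theorem~\ref{thm:lower} such that
\[
\D(\varepsilon)\le Kr,\qquad \sum_{j\ge J+2}k_j\le K2^Jr .
\]

\begin{corollary}[Optimality]\label{cor:opt}
If $\mu$ is $K$-regular at accuracy $\varepsilon$, Recycled P-SLQ attains root-mean-square error $\varepsilon/7$ throughout $\mathcal B(\mu)$ with $O(K2^Jr\log n)$ expected products. Every algorithm with this accuracy needs $\Omega(2^Jr)$.

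In particular, let $\mu$ consist of $1^\alpha,2^\alpha,\dots,n^\alpha$ with $\frac12<\alpha\le2$, and let $64n^{-\alpha}\le\varepsilon\le2600^{-\alpha}$. Then the optimal number of products is
\[
n^{\alpha/2}\,\varepsilon^{1/2-1/\alpha}
\]
up to a factor $O_\alpha(\log n)$, and Recycled P-SLQ attains it up to that factor.
\end{corollary}

\begin{proof}
For $B\in\mathcal B(\mu)$, the quantity \eqref{eq:D} is at most $256Kr$, because $\log(1+256y)\le256\log(1+y)$. Take $N=\lceil340\cdot256Kr\rceil$ and $\tau=1/(16\sqrt n)$. Apply Theorem~\ref{thm:main}(ii), and \eqref{eq:interval} with $a=1/\varepsilon$ and $b=4^{J+2}/\varepsilon$. This gives the upper bound. The lower bound follows from Chebyshev's inequality and Theorem~\ref{thm:lower}.

For the example, put $r=\frac12\varepsilon^{-1/\alpha}$ and $J=\lfloor\log_4(\varepsilon n^\alpha)\rfloor-1$. For $0\le j\le J$, the count $k_j$ includes all integers in $[y,2y)$, where $y=2r\cdot4^{j/\alpha}\ge2^{j+1}r$. Hence $k_j\ge2^jr$. Also $k_j=0$ for $j\ge J+2$, and
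\[
\D(\varepsilon)\le2r\int_0^\infty\log(1+y^{-2\alpha})\,dy=O_\alpha(r).
\]
Finally, $2^J$ is within a factor $4$ of $\sqrt{\varepsilon n^\alpha}$.
\end{proof}

The eigenvalues of a Laplacian in dimension $1$, $2$ or $3$ grow with $\alpha=2$, $1$ or $2/3$. Table~\ref{tab} compares the guarantees. For Hutch++ and XTrace we allow exact deflation of $N$ eigenvectors, which leaves variance of order $N^{-2\alpha}$, and charge $\sqrt\kappa=n^{\alpha/2}$ per solve. For $\alpha=1$ we have $t=O(\log n)$, so this case also shows that the first bound in \eqref{eq:relative} is sharp up to logarithms.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Method & Eigenvalues $j^\alpha$ & $\alpha=1$ & $\alpha=2/3$\\
\midrule
P-SLQ & $n^{\alpha/2}\varepsilon^{-2}$ & $n^{1/2}\varepsilon^{-2}$ & $n^{1/3}\varepsilon^{-2}$\\
Hutch++ or XTrace with Lanczos solves & $n^{\alpha/2}\varepsilon^{-1/\alpha}$ & $n^{1/2}\varepsilon^{-1}$ & $n^{1/3}\varepsilon^{-3/2}$\\
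Recycled P-SLQ, and lower bound & $n^{\alpha/2}\varepsilon^{1/2-1/\alpha}$ & $n^{1/2}\varepsilon^{-1/2}$ & $n^{1/3}\varepsilon^{-1}$\\
\bottomrule
\end{tabular}
\caption{Bounds on the number of products for additive error $\varepsilon$, without logarithmic factors.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:conclusion}

Projecting out the products of each run improves both parts of the P-SLQ guarantee. The number of probes is governed by $\log\det(I+\varepsilon^{-2}B^{-2})$, and outlying eigenvalues add to the total cost only once. The same computation splits $B^{-1}$ into explicit terms $Q_i\Theta_i^{-1}Q_i^\top$ and a remainder $C_N$ whose norm is controlled by Proposition~\ref{prop:pot}. Around regular spectra, the number of products is optimal up to one logarithm.

The analysis assumes exact arithmetic, and the constants have not been optimized. The probes are sequential, and one vector is stored per product, so orthogonalization can dominate when products are cheap. The lower bound does not cover spectra with wide gaps, or those for which $\D(\varepsilon)$ is dominated by eigenvalues far above $1/\varepsilon$. We leave open whether the factor $\log n$ can be removed.

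\end{document}
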